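\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand\Jmin{J_{\min}}
\newcommand\Jmax{J_{\max}}
\newcommand\hmax{h_{\max}}
\newcommand\Gp{\mathcal{G}(p,\frac{c}{p})}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Av{\operatorname{Av}}
\newcommand\ga[1]{\langle #1\rangle}
\newcommand{\er}{Erd\H os--R\'enyi }

\title{Learning Ising Models on Sparse Random Graphs\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to recover the \er graph $\Gp$ from an Ising model on it whose edge coefficients have arbitrary signs and magnitudes in $[\Jmin,\Jmax]$. Wu, Srikant and Ni showed that $n=O(\log p)$ samples and time $O(np^5)$ suffice in zero field when $c\tanh\Jmax<1$. We reduce the time to $O(np^2)$, or to $O(p^{1.59})$ with fast matrix multiplication, and extend the result to the critical point $c\tanh\Jmax=1$. This range is the largest possible. Beyond it, and at every temperature if external fields are allowed, the sample complexity is $\exp\big((2\Jmax+o(1))\log p/\log\log p\big)$, and it is attained in time $p^{2+o(1)}$. For i.i.d.\ coefficients in zero field, our logarithmic bound holds in the larger region $c\,\E\tanh J\le1$, $c\,\E\tanh^2J\le1$.
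\end{abstract}

\section{Introduction}

The links of a social or biological network often have to be inferred from repeated observations of its nodes. When the nodes have two states and interact in pairs, the standard description of such data is an Ising model. The inference task, called structure learning, is to recover the graph from $n$ independent samples.

The simplest model of a sparse network on $p$ nodes is the random graph $\Gp$. Its average degree is a constant, but its maximum degree is about
\[
  d_p=\frac{\log p}{\log\log p}.
\]
General learning guarantees are exponential in the maximum degree, so they do not give $O(\log p)$ samples here. Whether nodes of large degree are a real obstacle depends on their surroundings.

\begin{example}\label{ex:stars}
Take two disjoint stars with $D$ leaves each, a coefficient $J>0$ on every edge, and a field $h$ on every leaf. If $h=0$, the centers are fair coins and each edge has correlation $\tanh J$, however large $D$ is. If $h>0$, each center equals $+1$ except with probability $e^{-\Theta(D)}$. Unless $n$ is exponential in $D$, the centers are then likely to agree in every sample. Exchanging them gives a different graph with exactly the same likelihood.\qed
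\end{example}

We find exactly when this happens in $\Gp$, and what it costs. For models with $\Jmin\le|J_{ij}|\le\Jmax$ on the edges and fields $|h_i|\le\hmax$, the number of samples that is necessary and sufficient is
\begin{equation}\label{eq:main}
 n=\begin{cases}
 \Theta(\log p) & \text{if }\hmax=0\text{ and }c\tanh\Jmax\le1,\\[2pt]
 \exp\big((2\Jmax+o(1))\,d_p\big) & \text{otherwise.}
 \end{cases}
\end{equation}
The upper bounds are Theorems~\ref{thm:high} and~\ref{thm:all}. The lower bounds are Proposition~\ref{prop:count} and Theorem~\ref{thm:lower}.

In the first case our algorithm runs in time $O(np^2)$. With mixed signs, two neighbors can be uncorrelated, so a correlation test does not find all candidate neighbors. However, on an isolated short cycle only the weakest edge can be hidden in this way, and its endpoints are joined by the rest of the cycle. The candidates can therefore be read off from a bounded power of the correlation graph. The main work is to show that \emph{every} marginal on five nodes is nearly determined by a small neighborhood of those nodes. We derive this from the fact that two independent samples are nearly orthogonal. The argument works at the critical point, and for random signs it works at temperatures where worst-case correlation decay fails.

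In the second case our algorithm runs in time $p^{2+o(1)}$. It uses the fact that the degrees of three connected nodes add up to at most $(1+o(1))d_p$. Because of this, a convex program misses at most one neighbor of each node at the optimal sample size. A search over all nodes then finds the missing one.

\subsection{Relation to Prior Work}

Anandkumar, Tan and Willsky \cite{ATW} learned ferromagnetic models on $\Gp$ from $O(\log p)$ samples when $c\tanh\Jmax<1$. In the same range, Anandkumar et al.\ \cite{ATHW} treated generic coefficients of either sign in time $O(np^4)$. Wu, Srikant and Ni \cite[Corollary 5.5]{WSN} removed the genericity assumption with a max-min conditional independence test. Their running time is $O(np^5)$, and $O(np^2)$ for ferromagnets only. To our knowledge this was still the best guarantee with $O(\log p)$ samples for all coefficients. Their proof is for zero field, and \eqref{eq:main} shows that this restriction cannot be removed. Our first algorithm keeps their max-min test and the correlation screening of Bresler, Mossel and Sly \cite{BMS}. The candidate sets and the analysis are new.

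Bresler \cite{Bre} learned bounded degree models at any temperature in nearly quadratic time. Later algorithms \cite{VMLC,KM,WSD} use $e^{O(\lambda)}\log p$ samples, where $\lambda=\max_i(|h_i|+\sum_j|J_{ij}|)$. In our setting $\lambda$ can be $(1+o(1))\Jmax d_p$, so these bounds exceed every power of $\log p$, even at high temperature. The exponential factor in \cite{VMLC} is $e^{6\lambda}$. Santhanam and Wainwright \cite{SW} obtain $e^{4\lambda}$ by exhaustive search over graphs, and $e^{2\lambda}$ if the coefficients are known. Our second algorithm starts from the interaction screening objective of \cite{VMLC}. On $\Gp$ it reaches the exponent $2\Jmax d_p$ efficiently and with unknown coefficients. The papers \cite{GM,CK} replace $\lambda$ by the typical size of a local field, which is still unbounded at a node of maximum degree.

For constant $c$, the lower bound known to us was $\Omega(c\log p)$ \cite{ATW,ATHW}. Exponential lower bounds were known for specially constructed graphs \cite{SW} and for dense random graphs \cite{STDR}. Bento and Montanari \cite{BM} showed that particular algorithms fail at low temperature. Our lower bound applies to every estimator and begins exactly at the critical point.

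Concentration of the overlap in diluted spin glasses at high temperature is due to Guerra and Toninelli \cite{GT}, and the critical ferromagnet on $\Gp$ is studied in detail in \cite{PS}. We prove a crude version with very small failure probability, combining a second moment with concentration as Frieze did \cite{Fri}. Overlap estimates have been used before to describe the neighborhood of a typical node \cite{GeM,CP}. Exact recovery requires control of all nodes, which Lemma~\ref{lem:few} provides. Our subquadratic running time uses the correlation search of Valiant \cite{Val}, as improved by Karppa, Kaski and Kohonen \cite{KKK}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:local} defines local models and states when models on $\Gp$ are local. Section~\ref{sec:alg} presents the two algorithms, and Section~\ref{sec:general} applies them to $\Gp$. Section~\ref{sec:ferro} gives the lower bounds. The longer proofs are in the appendices.

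\section{Preliminaries}\label{sec:prelim}

\subsection{Ising Model}

Let $G=(V,E)$ have $p$ nodes. We write $N_i$ for the set of neighbors of $i$, and $B(U,r)$ for the set of nodes within distance $r$ of $U$. An Ising model on $G$ is a distribution
\[
 P(x)\propto\exp\Big(\sum_{(i,j)\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{\pm1\}^V,
\]
and we put $J_{ij}=0$ for $(i,j)\notin E$. The constants $c>0$, $0<\Jmin\le\Jmax$ and $\hmax\ge0$ are fixed and known, and $O(\cdot)$ may depend on them. A model is \emph{admissible} if $\Jmin\le|J_e|\le\Jmax$ on all edges and $|h_i|\le\hmax$ on all nodes. Let
\[
 \theta_e=\tanh J_e,\qquad a=\tanh\Jmin,\qquad b=\tanh\Jmax,\qquad \chi_A(x)=\prod_{u\in A}x_u .
\]
Expectation under $P$ is written $\ga{\cdot}$. For a subgraph $H$, the model that keeps only the coefficients of $H$ is $P_H$, with expectation $\ga{\cdot}_H$. We will use the following classical comparison, whose proof is Ginibre's \cite{Gin}.

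\begin{lem}\label{lem:compare}
If two models on $V$ satisfy $|J_{uv}|\le J'_{uv}$ and $|h_u|\le h'_u$ for all $u,v$, then $|\ga{\chi_A}|\le\ga{\chi_A}'$ for all $A$.
\end{lem}
\begin{proof}
Write the configurations of the primed and unprimed models as $x$ and $xt$, with coordinatewise multiplication. Then $\ga{\chi_A}'\pm\ga{\chi_A}$ is a positive multiple of
\[
 \sum_t(1\pm\chi_A(t))\sum_x\chi_A(x)\exp\Big(\sum_{u<v}(J'_{uv}+J_{uv}t_ut_v)x_ux_v+\sum_u(h'_u+h_ut_u)x_u\Big).
\]
All coefficients in the exponent are nonnegative. Expanding the exponential shows that the inner sum is nonnegative.
\end{proof}

\subsection{Random Graphs}

In $\Gp$ each pair of nodes is an edge independently with probability $c/p$. A property holds \emph{almost always} if its probability tends to $1$ as $p\to\infty$. Let $r_p=\lceil\log\log p\rceil$.

\begin{lem}\label{lem:graph}
Fix $\epsilon>0$. The following hold almost always.
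\begin{enumerate}
\item Every connected set of at most three nodes has total degree at most $(1+\epsilon)d_p$. In particular, all degrees are at most $\log p$.
\item Every ball $B(i,9r_p)$ induces a graph with at most one cycle.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\subsection{Structure Learning}

The learner sees $n$ i.i.d.\ samples from $P$. Their empirical distribution and empirical mean are $\hat P$ and $\hat\E$. We say that an algorithm \emph{learns} a model if it outputs all the sets $N_i$ correctly with probability $1-O(1/p)$. The symbols $\PP$ and $\E$ refer to the randomness of the graph, the coefficients and the samples.

\section{Local Ising Models}\label{sec:local}

All models in this section have zero field. Given $r\ge1$ and $U\subset V$, let $H_U$ be the graph on $B(U,r)$ formed by the edges of $G$ with an endpoint in $B(U,r-1)$.

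\begin{definition}\label{def:local}
A zero-field Ising model on $G$ is \emph{$(r,\delta)$-local} if
\begin{enumerate}
\item every ball $B(i,9r)$ induces a graph with at most one cycle;
\item $|P(x_U)-P_{H_U}(x_U)|\le\delta$ for all $U$ with $|U|\le5$ and all $x_U$.
\end{enumerate}
\end{definition}

The graph $H_U$ is the union of the connected graphs $H_{\{u\}}$, $u\in U$. If $|U|\le5$, it has at most five components, and the component of $u\in U$ lies in $B(u,9r)$. So in a local model each component of $H_U$ has at most one cycle.

\subsection{Graphs with at Most One Cycle per Component}

Models on such graphs obey bounds that do not involve the degrees. For a set $F$ of edges let $\theta^F=\prod_{e\in F}\theta_e$.

\begin{lem}\label{lem:uni}
Let $H$ have at most five components, each with at most one cycle, and let $d_H$ be its graph distance. Assume zero field and $|J_e|\le\Jmax$.
\begin{enumerate}
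\item $P_H(x_U)\ge(2e^{2\Jmax})^{-|U|}$ for all $U$ and $x_U$.
\item $|\ga{X_uX_v}_H|\le 2b^{d_H(u,v)}/(1-b)$ for all $u,v$.
\item Let $e=(u,v)$ be an edge. Then $\ga{X_uX_v}_H$ equals $(\theta_e+\theta^{C\setminus e})/(1+\theta^C)$ if $e$ lies on a cycle $C$, and $\theta_e$ otherwise.
\item If $d_H(A,A')\ge r\ge1$, then $|\ga{\chi_A\chi_{A'}}_H-\ga{\chi_A}_H\ga{\chi_{A'}}_H|\le2^{11}(1-b)^{-10}b^r$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\subsection{\er Random Graph $\Gp$ up to the Critical Point}

We consider two settings, both in zero field.
\begin{itemize}
\item[(H1)] The coefficients are admissible and may depend on $G$ in any way, and $c\tanh\Jmax\le1$.
\item[(H2)] Given $G$, the coefficients are i.i.d.\ copies of a random variable $J$ with a fixed law, where $\Jmin\le|J|\le\Jmax$, $c\,\E\tanh J\le1$ and $c\,\E\tanh^2J\le1$.
\end{itemize}
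For example, if $J=\pm\Jmax$ with fair signs, or if $J=-\Jmax$, then (H2) allows $\tanh\Jmax\le1/\sqrt c$, while (H1) requires $\tanh\Jmax\le1/c$.

\begin{thm}\label{thm:local}
Fix $\delta>0$ and let $G\sim\Gp$. Under (H2), the model is almost always $(r_p,\delta)$-local. Under (H1), almost always every admissible zero-field model on $G$ is $(r_p,\delta)$-local.
\end{thm}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

The idea is that, seen from the rest of the graph, the boundary of $B(U,r_p)$ is a uniformly random set of nodes. With probability $1-o(p^{-5})$, all but a bounded number of these nodes behave there like independent fair coins. The remaining ones are too far from $U$ to matter.

\section{Algorithms and Concentration Results}\label{sec:alg}

\subsection{Local Models}

For $R\subset V\setminus\{i,j\}$, write $P^R_{st}=P(X_i=s,\ X_j=t,\ X_u=1\text{ for all }u\in R)$. Our conditional independence test is the log odds ratio
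\[
 \Delta(i,j|R)=\frac14\left|\log\frac{P^R_{++}P^R_{--}}{P^R_{+-}P^R_{-+}}\right| .
\]
Let $\Delta_H$ and $\hat\Delta$ be the same quantity for $P_H$ and $\hat P$, with $\hat\Delta=0$ if one of the four counts is zero. Suppose $R$ meets every path from $i$ to $j$ in $H$ other than the edge $(i,j)$. Then the conditional law of $(X_i,X_j)$ under $P_H$ has the form $f(x_i)g(x_j)e^{J_{ij}x_ix_j}$, where $J_{ij}$ is the coefficient in $H$. Hence
\begin{equation}\label{eq:odds}
 \Delta_H(i,j|R)=|J_{ij}| .
\end{equation}
Define the constants
\[
 \rho=\frac{a(1-b)}4,\qquad \ell=\Big\lceil\frac{\log a}{\log b}\Big\rceil,\qquad \kappa=(2e^{2\Jmax})^{-5},\qquad \delta_0=\frac{a\kappa}{16}.
\]
Since $1-b\ge e^{-2\Jmax}$, we have $8\delta_0\le\rho/2$.

\begin{algorithm}[ht]
\caption{CorrBall}\label{alg:one}
\begin{algorithmic}[1]
\STATE Form the graph $\Gamma$ of all pairs $u\ne v$ with $|\hat\E X_uX_v|\ge\rho$.
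\FOR{$i\in V$}
\STATE Let $L_i$ be the set of nodes $j\ne i$ within distance $\ell$ of $i$ in $\Gamma$.
\STATE Discard $j\in L_i$ if there is $S\subset L_i\setminus j$, $|S|\le2$, such that $\hat\Delta(i,j|S\cup T)\le\Jmin/2$ for all $T\subset L_i\setminus j$, $|T|\le1$. (All these tests use the original set $L_i$.)
\STATE Output the remaining nodes as the neighbors of $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is the reason why the sets $L_i$ contain all neighbors. Write $\mu_{uv}=\ga{X_uX_v}_{H_{\{u,v\}}}$.

\begin{lem}\label{lem:mask}
In an admissible $(r,\delta)$-local model, the endpoints of every edge are joined by a path of at most $\ell$ edges $(u,v)$, each with $|\mu_{uv}|\ge2\rho$.
\end{lem}
\begin{proof}
Call an edge $e=(u,v)$ \emph{masked} if it lies on a cycle $C$ of $H_{\{u,v\}}$ with $|\theta^{C\setminus e}|>b|\theta_e|$. If $e$ is not masked, Lemma~\ref{lem:uni}(3) gives $|\mu_{uv}|\ge a(1-b)/2=2\rho$, and $e$ itself is the required path.

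Let $e$ be masked by $C$, and let $f$ be another edge of $C$. As $C\setminus e$ has at least two edges, $b|\theta_f|\ge|\theta^{C\setminus e}|>b|\theta_e|$. A cycle masking $f$ would lie in $B(u,2r+1)$, so it would be $C$. The same argument would then give $|\theta_e|>|\theta_f|$, a contradiction. Hence no edge of the path $C\setminus e$ is masked. Finally, $b^{|C|-1}\ge|\theta^{C\setminus e}|>ab$ gives $|C|-1\le\ell$.
\end{proof}

\begin{thm}\label{thm:alg1}
Consider an admissible $(r,\delta)$-local model with $\delta\le\delta_0$ and maximum degree at most $\log p$. If $n\ge3\delta^{-2}\log p$, then with probability $1-O(1/p)$ Algorithm~\ref{alg:one} is correct and spends time $np(\log p)^{O(1)}$ after line 1. Line 1 takes time $O(np^2)$.
\end{thm}
\begin{proof}
By Hoeffding's inequality and a union bound over $O(p^5)$ events, with probability $1-O(1/p)$,
\begin{equation}\label{eq:emp}
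 |\hat P(x_U)-P_{H_U}(x_U)|\le2\delta\qquad\text{for all }|U|\le5\text{ and all }x_U .
\end{equation}
Assume this. Then $|\hat\E X_uX_v-\mu_{uv}|\le8\delta\le\rho/2$, so $N_i\subset L_i$ by Lemma~\ref{lem:mask}. By Lemma~\ref{lem:uni}(2),
\begin{equation}\label{eq:decay}
 |\hat\E X_uX_v|\le8\delta+\frac{2b^{d_G(u,v)}}{1-b}.
\end{equation}
So neighbors in $\Gamma$ are at bounded distance in $G$, and $|L_i|\le(\log p)^{O(1)}$. Node $i$ needs $O(|L_i|^4)$ tests, which gives the running time.

Let $|R|\le3$ and $U=\{i,j\}\cup R$. By \eqref{eq:emp} and Lemma~\ref{lem:uni}(1), $\hat P(x_U)/P_{H_U}(x_U)$ is within $a/8$ of $1$. Therefore
\[
 |\hat\Delta(i,j|R)-\Delta_{H_U}(i,j|R)|\le a/4\le\Jmin/4 .
\]
Every path from $i$ to $j$ in $H_U$ lies in $B(i,9r)$, and this ball contains at most two paths from $i$ to $j$.

If $j\notin N_i$, let $S\subset N_i$ consist of the nodes that follow $i$ on these paths. By \eqref{eq:odds}, $\hat\Delta(i,j|S\cup T)\le\Jmin/4$ for every $T$, so $j$ is discarded. If $j\in N_i$, let $T\subset N_i$ consist of the node that follows $i$ on the indirect path, if there is one. By \eqref{eq:odds}, $\hat\Delta(i,j|S\cup T)\ge3\Jmin/4$ for every $S$, so $j$ is kept.
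\end{proof}

\subsection{Models at Any Temperature}

We now allow external fields. Let $\lambda_i=|h_i|+\sum_j|J_{ij}|$, and suppose we know a number $\Lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
 \sum_{u\in A}\lambda_u\le\Lambda\qquad\text{for every connected set $A$ with }|A|\le3 .
\end{equation}
Fix a node $i$. Let $Y\in\{\pm1\}^p$ have coordinates $Y_0=1$ and $Y_j=X_j$ for $j\ne i$. Let $w^*_0=h_i$ and $w^*_j=J_{ij}$. The law of $X_i$ given $Y$ is $P_{w^*}$, where $P_w(x_i|y)=e^{x_i\,w\cdot y}/(2\cosh w\cdot y)$. We use the interaction screening objective of \cite{VMLC} and the logistic loss,
\[
 \mathcal I(w)=\hat\E\,e^{-X_i\,w\cdot Y},\qquad \mathcal L(w)=-\hat\E\log P_w(X_i|Y).
\]
Both are convex. For $A\subset V\setminus i$, let $\mathcal L^*(A)$ be the minimum of $\mathcal L(w)$ over $\|w\|_1\le\Lambda$ with support in $A\cup\{0\}$. All minimizations are only required to return a feasible point whose value is within $1/n$ of the optimum.

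\begin{algorithm}[ht]
\caption{ScreenPlusOne$(\Lambda)$}\label{alg:two}
\begin{algorithmic}[1]
\FOR{$i\in V$}
\STATE Let $\hat w$ minimize $\mathcal I(w)$ over $\|w\|_1\le\Lambda$, and let $A_i=\{j\in V\setminus i:|\hat w_j|\ge\Jmin/2\}$.
\STATE Let $k\in V\setminus i$ minimize $\mathcal L^*(A_i\cup k)$, and let $L_i=A_i\cup k$.
\STATE Output $\{j\in L_i:\mathcal L^*(L_i\setminus j)>\mathcal L^*(L_i)+\eta\}$, where $\eta=\Jmin^2e^{-2\Lambda}/16$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The constraint on $\hat w$ gives $|L_i|\le s$, where $s=\lfloor2\Lambda/\Jmin\rfloor+1$.

\begin{lem}\label{lem:conc}
Consider an admissible model satisfying \eqref{eq:Lambda}. There is $C_0=C_0(\Jmin)$ such that, if $n\ge C_0\Lambda^2e^{2\Lambda}\log p$, the following hold for each $i$ with probability $1-O(p^{-2})$.
\begin{enumerate}
\item $|N_i\setminus A_i|\le1$.
\item For every $A\subset V\setminus i$ with $|A|\le s$, the difference $\mathcal L^*(A)-\mathcal L(w^*)$ lies in $[-\eta/4,\eta/4]$ if $N_i\subset A$, and is at least $7\eta/4$ otherwise.
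\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

\begin{thm}\label{thm:alg2}
Under the assumptions of Lemma~\ref{lem:conc}, Algorithm~\ref{alg:two} learns the model in time $O(n^3p^2)$.
\end{thm}
\begin{proof}
By part 1 of the lemma, some set $A_i\cup k$ contains $N_i$. By part 2, line 3 selects such a set. Removing a non-neighbor from it raises $\mathcal L^*$ by at most $\eta/2$, and removing a neighbor raises it by at least $3\eta/2$. A union bound over $i$ proves correctness.

We minimize by the Frank--Wolfe method. After $t$ steps its error is $O(K/t)$, where $K$ bounds the second derivative of the objective along any chord of the feasible set, parametrized by $[0,1]$ \cite{Jag}. For $\mathcal I$ we have $K\le4\Lambda^2e^\Lambda$, so $O(n^2)$ steps of cost $O(np)$ suffice. For $\mathcal L$ we have $K\le4\Lambda^2$, so each of the $O(p)$ problems takes $O(\Lambda^2n)$ steps of cost $O(ns)$. The cost per node is $O(n^3p)$.
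\end{proof}

\section{Sample and Computational Complexity for General Ising Models}\label{sec:general}

Throughout this section $G\sim\Gp$.

\subsection{Zero Field, up to the Critical Point}

\begin{thm}\label{thm:high}
There is $C=C(\Jmin,\Jmax)$ such that the following holds with $n=\lceil C\log p\rceil$. Under (H1), almost always Algorithm~\ref{alg:one} learns every admissible zero-field model on $G$. Under (H2), almost always it learns the model. With probability $1-O(1/p)$ it runs in time $O(np^2)$, and a randomized implementation runs in time $O(p^{1.59})$.
\end{thm}
\begin{proof}
All but the last claim follow from Lemma~\ref{lem:graph} and Theorems~\ref{thm:local} and~\ref{thm:alg1}, with any fixed $\delta\le\delta_0$ and $C=3\delta^{-2}$.

For the last claim only line 1 has to be accelerated. We use the following result \cite[Corollary 2.6]{KKK}. Let $0<\tau<\rho<1$ be constants, let $\sigma=\log\rho/\log\tau$, and let $\omega<2.38$ be the exponent of matrix multiplication. Suppose that among $p$ vectors in $\{\pm1\}^n$, at most $q$ pairs have absolute inner product above $\tau n$. Then all pairs with absolute inner product at least $\rho n$ can be listed, with failure probability smaller than any power of $1/p$, in time
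\[
 p^{o(1)}\Big(p^{\frac{2\omega}{3-\sigma}}+q\,p^{\frac{2\omega(1-\sigma)}{(3-\sigma)^2}}+qn\,p^{\frac{2(1-\sigma)^2}{(3-\sigma)^2}}\Big).
\]
Take $\delta=\min(\delta_0,\tau/16)$. By \eqref{eq:decay}, pairs with $|\hat\E X_uX_v|>\tau$ are at bounded distance in $G$, so $q=p(\log p)^{O(1)}$. As $\tau\to0$, the exponents of the three terms tend to $2\omega/3$, $1+2\omega/9$ and $11/9$. All are below $1.59$, so a small constant $\tau$ suffices.
\end{proof}

\subsection{Any Temperature and External Fields}

\begin{thm}\label{thm:all}
Fix any $c,\Jmin,\Jmax,\hmax$ and $\epsilon>0$. Let $n=\lceil\exp((2\Jmax+\epsilon)d_p)\rceil$ and $\Lambda=(\Jmax+\epsilon/4)d_p$. Almost always, Algorithm~\ref{alg:two} learns every admissible model on $G$ in time $p^{2+o(1)}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:graph}(1), almost always \eqref{eq:Lambda} holds for every admissible model. Since $\Lambda^2\log p=e^{o(d_p)}$, the sample size meets the requirement of Theorem~\ref{thm:alg2}. Finally, $n=p^{o(1)}$.
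\end{proof}

\section{Lower Bounds for Ferromagnetic Ising Models}\label{sec:ferro}

In this section $G\sim\Gp$, every edge has coefficient $J=\Jmax$, and every node has field $h=\hmax$. The estimator $\hat G$ knows $c$, $J$ and $h$, and its running time is unrestricted. By conditioning on its internal randomness we may assume that it is deterministic.

The logarithmic lower bound is known \cite{BMS,ATW}. We recall the counting argument.

\begin{prop}\label{prop:count}
If $n\le\frac c2\log p$, then $\PP(\hat G=G)\to0$.
\end{prop}
\begin{proof}
Almost always $G$ has at least $0.4cp$ edges. Each such graph has prior probability at most $(c/p)^{0.4cp}$, and $\hat G$ takes at most $2^{np}$ values. The product of these two numbers tends to zero.
\end{proof}

Above the critical point, or in a positive field, the situation of Example~\ref{ex:stars} occurs inside the random graph.

\begin{lem}\label{lem:hubs}
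Assume $c\tanh J>1$ or $h>0$. Fix $\epsilon>0$ and an integer $M\ge2$. There is an event $\mathcal A$, determined by $G$ and holding almost always, on which we can select distinct nodes $v_1,\dots,v_M$ as a function of $G$ so that
\begin{enumerate}
\item the $M!$ permutations of $v_1,\dots,v_M$ map $G$ to distinct graphs;
\item $\E\big[\mathbf 1_{\mathcal A}\,P(X_{v_s}\ne X_{v_t})\big]\le\exp(-(2J-\epsilon/2)d_p)$ for all $s,t$ and all large $p$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:ferro}.
\end{proof}

\begin{thm}\label{thm:lower}
Assume $c\tanh\Jmax>1$ or $\hmax>0$, and fix $\epsilon>0$. If $n\le\exp((2\Jmax-\epsilon)d_p)$, then $\PP(\hat G=G)\to0$ for every estimator.
\end{thm}
\begin{proof}
Given the data, let $\Pi$ be the group of permutations of $V$ that leave every sample unchanged. The prior and the model are invariant under relabeling, so the posterior distribution of $G$ is constant on the orbits of $\Pi$. A graph whose orbit has at least $M$ elements thus has posterior probability at most $1/M$. Hence
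\[
 \PP(\hat G=G)\le\frac1M+\PP(\text{the orbit of $G$ has fewer than $M$ elements}).
\]
If $\mathcal A$ holds and $v_1,\dots,v_M$ agree in every sample, the orbit of $G$ has at least $M!$ elements. By Lemma~\ref{lem:hubs}, the last probability is therefore at most $o(1)+nM\exp(-(2J-\epsilon/2)d_p)=o(1)$. As $M$ is arbitrary, the theorem follows.
\end{proof}

This completes the proof of \eqref{eq:main}. Theorem~\ref{thm:lower} also shows that (H2) is sharp when $J$ is a positive constant. We do not prove that it is sharp for coefficients of mixed signs.

\appendix

\section{Random Graphs}\label{app:random}

\subsection{Proof of Lemma~\ref{lem:graph}}

(1) A connected set of at most three nodes is spanned by a path, and the expected number of such paths is $O(p)$. The number of edges leaving the set is independent of the path and is dominated by $\mathrm{Bin}(3p,c/p)$. It reaches $t=(1+\epsilon/2)d_p$ with probability at most $(3ec/t)^t=p^{-1-\epsilon/2+o(1)}$. Edges inside the set add at most $6$ to the total degree.

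(2) If $B(i,9r_p)$ induces two cycles, then two of its edges lie outside a breadth-first tree rooted at $i$. Together with the tree paths from $i$ to their endpoints, they form a connected graph with $k\le36r_p+1$ nodes and $k+1$ edges. The expected number of such subgraphs is at most
\[
 \sum_{k\le36r_p+1}\binom pk k^{k-2}k^4\Big(\frac cp\Big)^{k+1}\le\frac cp\sum_{k\le36r_p+1}k^2(ec)^k=p^{-1+o(1)}. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:uni}}

(1) If a component contains $k\ge1$ nodes of $U$, we can separate them by deleting at most $k$ edges: one to break the cycle, and $k-1$ from the resulting tree. After these deletions $X_U$ is uniform. Each deletion changes probabilities by a factor of at most $e^{2\Jmax}$.

(2), (3) Let $\mathcal F_A$ be the family of edge sets $F$ whose set of odd degree nodes is $A$. Since $e^{J_ex_ux_v}$ is proportional to $1+\theta_ex_ux_v$,
\[
 \ga{\chi_A}_H=Z_A/Z_\emptyset,\qquad Z_A=\sum_{F\in\mathcal F_A}\theta^F .
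\]
Two members of $\mathcal F_A$ differ by a union of cycles. If $H$ has $k$ cycles, it follows that $|\mathcal F_A|\le2^k$ and $Z_\emptyset=\prod_C(1+\theta^C)\ge(1-b)^k$. Nodes in different components are uncorrelated, so for (2) and (3) we may assume that $H$ is connected and $k\le1$. For $u\ne v$, every member of $\mathcal F_{\{u,v\}}$ contains a path from $u$ to $v$, which gives (2). For an edge $e=(u,v)$, the members are $\{e\}$ and, if there is a cycle $C$, the symmetric difference of $\{e\}$ and $C$. This gives (3).

(4) Expand $Z_{A\cup A'}Z_\emptyset$ and $Z_AZ_{A'}$ as sums of $\theta^F\theta^{F'}$ over pairs $(F,F')$. Consider the pairs for which no component of $F\cup F'$ meets both $A$ and $A'$. Exchanging $F$ and $F'$ on the components that meet $A'$ is a weight-preserving bijection between such pairs in the two sums, so they cancel in the difference. At most $2\cdot2^{10}$ pairs remain. In each of them $F\cup F'$ contains a path of length at least $r$, so its weight is at most $b^r$ in absolute value. Divide by $Z_\emptyset^2\ge(1-b)^{10}$.\qed

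\subsection{The Overlap of Two Samples}

For $x\in\{\pm1\}^N$ let $\bar x=\frac1N\sum_ux_u$. The overlap of two independent samples $X,X'$ is $q=\overline{XX'}$. We use $\ga{\cdot}$ also for the expectation over both samples.

\begin{lem}\label{lem:overlap}
Let $p/2\le N\le p$. Take a random graph on $N$ nodes with edge probability $c/p$, and coefficients as in (H2). With probability $1-\exp(-\Omega(N^{0.1}))$,
\begin{equation}\label{eq:overlap}
 \ga{|q|^k}\le2N^{-k/25}\qquad\text{for all }1\le k\le N^{1/3}.
\end{equation}
\end{lem}
\begin{proof}
Let $\Av$ denote the uniform average over configurations. Put $W(x)=\prod_{(u,v)\in E}(1+\theta_{uv}x_ux_v)$ and $Z=\Av W$, so that $P(x)=2^{-N}W(x)/Z$. For $k=1,2$ let $\beta_k=\frac{cN}{p}\E\tanh^kJ$, and note that $-c\le\beta_k\le1$. The pairs of nodes are independent and $\sum_{u<v}x_ux_v=(N^2\bar x^2-N)/2$. Hence, uniformly in $x,y$,
\begin{align}
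 \E W(x)&=\exp\big(\tfrac N2\beta_1\bar x^2+O(1)\big),\label{eq:m1}\\
 \E W(x)W(y)&=\exp\big(\tfrac N2(\beta_1\bar x^2+\beta_1\bar y^2+\beta_2\overline{xy}^{\,2})+O(1)\big).\label{eq:m2}
\end{align}
By the Chernoff bound, the fraction of configurations with $\bar x=t$ is at most $\exp(-N(t^2/2+t^4/12))$. So for $t\ge0$,
\begin{equation}\label{eq:quartic}
 \Av\big[e^{N\bar x^2/2}\,\mathbf 1\{|\bar x|\ge t\}\big]\le(N+1)e^{-Nt^4/12}.
\end{equation}

We first bound $Z$ from below. Let $Z_0=\Av[W(x)\mathbf 1\{|\bar x|\le1/N\}]\le Z$. By \eqref{eq:m1}, $\E Z_0=\Omega(N^{-1/2})$. By \eqref{eq:m2} and \eqref{eq:quartic}, $\E Z_0^2=O(N)$. The Paley--Zygmund inequality gives $\PP(Z\ge1/N)=\Omega(N^{-2})$.

Now reveal the pairs of nodes, with their coefficients, one at a time. Adding an edge changes $\log Z$ by at most $\log\frac1{1-b}$, and a pair is an edge with probability $c/p$. So the Doob martingale of $\log Z$ has bounded increments, and its conditional variances sum to $O(N)$. Freedman's inequality \cite{Fre} gives
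\[
 \PP\big(|\log Z-\E\log Z|>N^{0.55}/3\big)\le\exp(-\Omega(N^{0.1})).
\]
This is $o(N^{-2})$, so $\E\log Z\ge-N^{0.55}/3-\log N$. Therefore $Z\ge\exp(-N^{0.55})$ with probability $1-\exp(-\Omega(N^{0.1}))$.

Next, \eqref{eq:m1}--\eqref{eq:quartic} give
\begin{align*}
 \E\Av\big[W(x)\mathbf 1\{|\bar x|>N^{-0.1}\}\big]&\le O(N)\exp(-N^{0.6}/12),\\
 \E\Av\big[W(x)W(y)\mathbf 1\{|\bar x|,|\bar y|\le N^{-0.1},\ |\overline{xy}|>N^{-0.04}\}\big]&\le O(N)\exp(N^{0.8}-N^{0.84}/12).
\end{align*}
By Markov's inequality, both averages are at most $\exp(-N^{0.6}/20)$ with probability $1-\exp(-\Omega(N^{0.6}))$. Divide them by $Z$ and $Z^2$ respectively. For large $N$, it follows that two samples have $|q|>N^{-1/25}$ with probability at most $e^{-\sqrt N}$. Thus $\ga{|q|^k}\le N^{-k/25}+e^{-\sqrt N}$, which implies \eqref{eq:overlap}.
\end{proof}

\subsection{A Random Set Has Few Dependent Nodes}

\begin{lem}\label{lem:few}
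Fix a distribution on $\{\pm1\}^N$ satisfying \eqref{eq:overlap}. Let $\Sigma$ be a uniformly random set of $m\le N^{0.001}$ nodes. With probability $1-O(N^{-5.7})$ there is $Q\subset\Sigma$ with $|Q|<300$ and
\begin{equation}\label{eq:few}
 \sum_{A\subset\Sigma,\ A\not\subset Q}|\ga{\chi_A}|=O(N^{-0.009}).
\end{equation}
The implied constants are absolute.
\end{lem}
\begin{proof}
Let $K=300$. Write $\Sigma=\{u_1,\dots,u_m\}$, sampled without replacement, and let $u(I)=\{u_l:l\in I\}$. Call a sequence of index sets $I_1,\dots,I_t\subset\{1,\dots,m\}$ a \emph{chain} if, for each $s$, the set $I_s$ has $k_s\ge1$ indices that do not occur in earlier sets, and
\begin{equation}\label{eq:heavy}
 |\ga{\chi_{u(I_s)}}|>N^{-k_s/100}.
\end{equation}

Fix a sequence of index sets with all $k_s\ge1$, and condition on the nodes indexed by $I_1\cup\dots\cup I_{s-1}$. Let $A_0$ be the part of $u(I_s)$ that is then known, and let $k=k_s$. Each ordered $k$-tuple of new nodes has probability at most $(N-m)^{-k}$. Squares are nonnegative, so we may sum over all tuples, including those with repeated or known nodes. The conditional expectation of $\ga{\chi_{u(I_s)}}^2$ is thus at most
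\[
 (N-m)^{-k}\sum_{v_1,\dots,v_k}\ga{\chi_{A_0}X_{v_1}\cdots X_{v_k}}^2
 =\Big(\frac N{N-m}\Big)^k\ga{\chi_{A_0}(X)\chi_{A_0}(X')\,q^k}\le4^kN^{-k/25}.
\]
By Markov's inequality, \eqref{eq:heavy} has conditional probability at most $(4N^{-1/50})^{k_s}$. So a fixed sequence whose union has $k$ elements is a chain with probability at most $(4N^{-1/50})^k$. There are at most $Km^k2^{Kk}$ such sequences of length at most $K$. The probability that some chain of length at most $K$ has a union of size at least $K$ is therefore at most
\[
 \sum_{k\ge K}K\big(2^{K+2}mN^{-1/50}\big)^k=O(N^{-0.019K})=O(N^{-5.7}).
\]

Outside this event every chain has a union of size less than $K$, since a longer chain could be cut to its first $K$ sets. Take a chain, possibly empty, that cannot be extended, and let $Q$ be the set of nodes indexed by its union. Then $|\ga{\chi_A}|\le N^{-|A\setminus Q|/100}$ for every $A\subset\Sigma$ with $A\not\subset Q$. The sum in \eqref{eq:few} is at most $2^K\sum_{k\ge1}(mN^{-0.01})^k=O(N^{-0.009})$.
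\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Let $r=r_p$. The first condition of Definition~\ref{def:local} is Lemma~\ref{lem:graph}(2). By Lemma~\ref{lem:graph}(1), almost always $|B(U,r)|\le5(r+1)(\log p)^r\le p^{0.0005}$ for all $|U|\le5$.

Assume (H2) and fix $U$. Let $G'$ be the graph induced on $V\setminus B(U,r-1)$, and let $\Sigma=B(U,r)\setminus B(U,r-1)$. Reveal $H=H_U$ by breadth-first search. This examines only pairs with an endpoint in $B(U,r-1)$. Given $H$, the graph $G'$ is therefore a random graph with edge probability $c/p$ and i.i.d.\ coefficients. Its law is invariant under relabeling, so we may treat $\Sigma$ as a uniformly random set of its nodes.

If $|B(U,r)|\le p^{0.0005}$, Lemmas~\ref{lem:overlap} and~\ref{lem:few} apply to $G'$. With conditional probability $1-O(p^{-5.7})$, they give $Q\subset\Sigma$ with $|Q|<300$ and
\begin{equation}\label{eq:cavity}
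 \sum_{A\subset\Sigma,\ A\not\subset Q}|\ga{\chi_A}_{G'}|=O(p^{-0.009}).
\end{equation}
By a union bound, almost always such a set $Q$ exists for every $U$ with $|U|\le5$.

Under (H1), the constant coefficient $J=\Jmax$ satisfies (H2), so almost always \eqref{eq:cavity} holds for it. By Lemma~\ref{lem:compare}, it then holds for all admissible zero-field models at once, with the same sets $Q$. The rest of the proof is deterministic and covers both settings.

The graphs $H$ and $G'$ partition the edges of $G$, and their common nodes are those of $\Sigma$. Hence
\[
 P(x_U)=\frac{\ga{\mathbf 1\{X_U=x_U\}\,g}_H}{\ga{g}_H},\qquad\text{where}\quad
 g(x)=2^{|\Sigma|}P_{G'}(x_\Sigma)=\sum_{A\subset\Sigma}\ga{\chi_A}_{G'}\,\chi_A(x).
\]
The terms with $A\subset Q$ add up to $g_Q(x)=2^{|Q|}P_{G'}(x_Q)$. By \eqref{eq:cavity}, $|g-g_Q|=O(p^{-0.009})$ everywhere. By Lemma~\ref{lem:uni}(1),
\[
 \ga{g_Q}_H=2^{|Q|}\sum_{x_Q}P_H(x_Q)P_{G'}(x_Q)\ge e^{-600\Jmax}.
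\]
The functions $\mathbf 1\{X_U=x_U\}$ and $g_Q$ are linear combinations of boundedly many functions $\chi_A$, with $A\subset U$ and $A\subset Q$ respectively, and with coefficients in $[-1,1]$. Since $d_H(U,Q)\ge r$, Lemma~\ref{lem:uni}(4) shows that their covariance under $P_H$ is $O(b^r)$. Combining these estimates,
\[
 |P(x_U)-P_H(x_U)|=O(b^r+p^{-0.009})=o(1)
\]
uniformly in $U$ and $x_U$.\qed

\section{Ferromagnetic Ising Models}\label{app:ferro}

We prove Lemma~\ref{lem:hubs}. Let $\theta=\tanh J$. We use two standard facts.
\begin{itemize}
\item[(F1)] A zero-field ferromagnetic Ising model can be coupled with independent percolation, in which each edge $e$ is open with probability $\tanh J_e$, so that the spins are constant on open clusters. Indeed, spins are constant on the clusters of the Edwards--Sokal coupling, and in the associated random-cluster measure each edge is open with conditional probability at least $\tanh J_e$ given all other edges \cite[Sections 1.4, 3.1 and 3.4]{Gri}.
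\item[(F2)] For each $c'>1$ there are $\zeta,\gamma>0$ such that $\mathcal G(N,c'/N)$ has a component with at least $\zeta N$ nodes with probability $1-O(N^{-\gamma})$ \cite[Theorem 4.8]{Hof}.
\end{itemize}

\subsection{Selecting the Nodes}

If $c\theta>1$, choose $\beta\in(0,1/2)$ with $(1-2\beta)c\theta>1$. Otherwise $h>0$, and we take $\beta=1/4$. Split $V$ into fixed sets $V_0,V_1,V_2$ with $|V_1|=|V_2|=\lfloor\beta p\rfloor$. Choose $\alpha\in(0,1/2)$ with
\begin{equation}\label{eq:alpha}
 2J(1-2\alpha)(1-\alpha)>2J-\epsilon/2,
\end{equation}
and let $D=\lfloor(1-\alpha)d_p\rfloor$. Let $K$ be a large constant, fixed below.

Let $W$ be the set of nodes of $V_1$ with exactly $K$ neighbors in $V_0$. Nodes of $V_1$ belong to $W$ independently, with probability bounded away from zero, so $|W|=\Omega(p)$ almost always. Split $W$, in order of labels, into nearly equal parts $W_1,\dots,W_M$. Call $v\in V_2$ a \emph{$t$-hub} if it has exactly $D$ neighbors in $V_1$ and all of them lie in $W_t$. Given $W$ of size $\Omega(p)$, the nodes of $V_2$ are $t$-hubs independently, with probability
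\[
 \binom{|W_t|}D\Big(\frac cp\Big)^D\Big(1-\frac cp\Big)^{|V_1|-D}\ge e^{-D\log D-O(D)}\ge p^{-1+\alpha-o(1)}.
\]
Hence the event $\mathcal A$ that there is a $t$-hub for every $t$ holds almost always. Let $v_t$ be the first $t$-hub. The nodes $v_t$ have disjoint nonempty neighborhoods in $V_1$, which proves part 1.

\subsection{The Selected Nodes Agree}

Condition on $W$ and on the edges between $V_1$ and $V_2$, and assume $\mathcal A$. The graph induced on $V_0$ is still a random graph with edge probability $c/p$. Independently of it, the nodes of $W$ have independent uniform $K$-subsets of $V_0$ as their neighborhoods in $V_0$. Expectations below are conditional on the same information.

Let $u,v$ be two of the selected nodes. Let $R_u,R_v$ be their neighborhoods in $V_1$, and let $R=R_u\cup R_v$, so that $|R|=2D$. Let $P_0$ be the model on $V_0\cup R$ that keeps only the edges inside $V_0$, the edges between $R$ and $V_0$, and the fields on $V_0$. Let $P_1$ be obtained from $P_0$ by adding $u$, $v$ and their edges to $R$. By Lemma~\ref{lem:compare},
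\[
 P(X_u\ne X_v)\le P_1(X_u\ne X_v).
\]
Let $\mathcal B$ be the event that each of the two signs is taken by more than $\alpha D$ spins of $R$.

We first bound $P_0(\mathcal B)$. The event $\mathcal B$ is invariant under a global spin flip. So we may replace the field by an extra node joined to every node of $V_0$ with coefficient $h$, and apply (F1). Reveal the percolation on $V_0$ and the extra node. There are constants $\zeta,\gamma>0$, not depending on $K$, such that with probability $1-O(p^{-\gamma})$ some open cluster $\mathcal C$ contains at least $\zeta|V_0|$ nodes of $V_0$. If $c\theta>1$ this is (F2), because after averaging over the graph the open edges in $V_0$ form a random graph with edge probability $c\theta/p$. If $h>0$ it follows from Hoeffding's inequality for the edges at the extra node.

Given such a cluster, each of the $K$ successive neighbors of a node of $R$ falls in $\mathcal C$ with conditional probability at least $\zeta/2$, for large $p$. So the nodes of $R$ fail to have an open edge to $\mathcal C$ independently, each with probability at most $(1-\zeta\theta/2)^K$. On $\mathcal B$, more than $\alpha D$ of them fail. Therefore
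\[
 \E P_0(\mathcal B)\le2^{2D}(1-\zeta\theta/2)^{K\alpha D}+O(p^{-\gamma})\le e^{-4JD}
\]
if $K$ is a large enough constant and $p$ is large. Here we used $D=o(\log p)$.

Now add $u$ and $v$. Let $S_u$ and $S_v$ be the sums of the spins in $R_u$ and $R_v$. The marginal of $P_1$ on $V_0\cup R$ is $P_0$ reweighted by $\cosh(JS_u)\cosh(JS_v)$, which lies in $[1,e^{2JD}]$. Hence $\E P_1(\mathcal B)\le e^{-2JD}$. Outside $\mathcal B$, the sums $S_u$ and $S_v$ have the same sign and magnitude at least $(1-2\alpha)D$. Given the other spins, each of $X_u$ and $X_v$ then differs from this sign with probability at most $e^{-2J(1-2\alpha)D}$. Altogether
\[
 \E P_1(X_u\ne X_v)\le3e^{-2J(1-2\alpha)D}.
\]
By \eqref{eq:alpha}, this proves part 2.\qed

\section{Concentration}\label{app:conc}

We prove Lemma~\ref{lem:conc}. In both parts we use that, given any set of other spins, $X_j$ takes each value with probability at least $e^{-2\lambda_j}/2$.

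\subsection{At Most One Neighbor Is Missed}

Let $\xi=e^{-X_i\,w^*\cdot Y}$. For any function $\phi$,
\begin{equation}\label{eq:screen}
 \E[\xi\,\phi(X_i,Y)\mid Y]=\frac{\phi(1,Y)+\phi(-1,Y)}{2\cosh w^*\cdot Y}.
\end{equation}
In particular $\E\xi^2=1$, as observed in \cite{VMLC}. Also $0\le\xi\le e^\Lambda$.

Let $\psi(t)=\min(t^2,1)/3$ and $f(t)=\psi(t)-t$. Then $f$ is $2$-Lipschitz, $f(0)=0$, and $e^{-t}-1\ge f(t)$ for all $t$. For $\|v\|_1\le2\Lambda$ put $F_v=\xi f(X_i\,v\cdot Y)$. The last inequality and \eqref{eq:screen} give
\[
 \mathcal I(w^*+v)-\mathcal I(w^*)\ge\hat\E F_v,\qquad
 \E F_v=\E\frac{\psi(v\cdot Y)}{\cosh w^*\cdot Y}\ge e^{-\lambda_i}\,\E\psi(v\cdot Y).
\]
Fix all spins except $X_j$. For one of the two values of $X_j$ we have $|v\cdot Y|\ge|v_j|$. Hence, with $c_1=\psi(\Jmin/2)/2$,
\begin{equation}\label{eq:curv}
 \E F_v\ge c_1e^{-\lambda_i-2\lambda_j}\qquad\text{whenever }|v_j|\ge\Jmin/2 .
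\end{equation}

Next let $\mathcal D=\sup_{\|v\|_1\le2\Lambda}|\hat\E F_v-\E F_v|$. We use symmetrization, the contraction principle, the sub-Gaussian maximal inequality and Bousquet's inequality \cite[Chapters 2, 11 and 12]{BLM}. Given the samples, the maps $t\mapsto\xi f(t/\xi)$ are $2$-Lipschitz and vanish at zero. If $\sigma$ is an independent fair sign attached to each sample, the first three tools give
\[
 \E\mathcal D\le O(\Lambda)\,\E\max_j\big|\hat\E[\sigma\xi X_iY_j]\big|
 \le O(\Lambda)\sqrt{\frac{\log p}n}\;\E\sqrt{\hat\E\xi^2}\le O(\Lambda)\sqrt{\frac{\log p}n}.
\]
We have $\E F_v^2\le16\Lambda^2$ and $|F_v|\le4\Lambda e^\Lambda$. By Bousquet's inequality, with probability $1-O(p^{-2})$,
\[
 \mathcal D\le O\Big(\Lambda\sqrt{\frac{\log p}n}+\Lambda e^\Lambda\frac{\log p}n\Big).
\]
For large $C_0$ this gives $\mathcal D+1/n<c_1e^{-\Lambda}$.

Suppose that two neighbors $j,k$ of $i$ lie outside $A_i$, with $\lambda_j\le\lambda_k$. The set $\{i,j,k\}$ is connected, so $\lambda_i+2\lambda_j\le\Lambda$ by \eqref{eq:Lambda}. The vector $v=\hat w-w^*$ has $\|v\|_1\le2\Lambda$ and $|v_j|\ge\Jmin/2$. By \eqref{eq:curv},
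\[
 \mathcal I(\hat w)-\mathcal I(w^*)\ge c_1e^{-\Lambda}-\mathcal D>1/n .
\]
This contradicts the choice of $\hat w$, because $w^*$ is feasible.\qed

\subsection{The Likelihood Detects a Missing Neighbor}

We use the Hellinger argument for likelihoods on a finite net, as in \cite{BC}. For two laws $\pi,\pi'$ on $\{\pm1\}$ let $\mathsf h^2(\pi,\pi')=1-\sum_x\sqrt{\pi(x)\pi'(x)}$. Its square root is a metric. Put $\mathcal H(w)=\E\,\mathsf h^2\big(P_w(\cdot|Y),P_{w^*}(\cdot|Y)\big)$.

We claim that
\begin{equation}\label{eq:hell}
 \mathcal H(w)\ge\eta\qquad\text{if }w_j=0\text{ for some }j\in N_i .
\end{equation}
Fix all spins except $X_i$ and $X_j$. The two values of $X_j$ give $X_i$ the local fields $z+J_{ij}$ and $z-J_{ij}$ for some $z$, both at most $\lambda_i$ in absolute value. We have $\cosh(z+J_{ij})\cosh(z-J_{ij})=\cosh^2z+\sinh^2J_{ij}$. Using $1-t\ge(1-t^2)/2$, the two resulting laws satisfy
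\[
 \mathsf h^2=1-\frac{\cosh z}{\sqrt{\cosh^2z+\sinh^2J_{ij}}}
 \ge\frac{\sinh^2J_{ij}}{2\cosh(z+J_{ij})\cosh(z-J_{ij})}\ge\frac12\Jmin^2e^{-2\lambda_i}.
\]
The law $P_w(\cdot|Y)$ does not depend on $X_j$. By the triangle inequality, its squared distance from one of the two laws is at least $\Jmin^2e^{-2\lambda_i}/8$. The corresponding value of $X_j$ has conditional probability at least $e^{-2\lambda_j}/2$. Since $\lambda_i+\lambda_j\le\Lambda$, this proves \eqref{eq:hell}.

For fixed $w$, independence of the samples gives
\[
 \E\exp\big(-\tfrac n2(\mathcal L(w)-\mathcal L(w^*))\big)=(1-\mathcal H(w))^n\le e^{-n\mathcal H(w)}.
\]
By Markov's inequality, except with probability $e^{-n\eta/16}$,
\begin{equation}\label{eq:lik}
 \mathcal L(w)-\mathcal L(w^*)\ge2\mathcal H(w)-\eta/8 .
\end{equation}
Consider the vectors with $\|w\|_1\le\Lambda$ that have at most $s+1$ nonzero entries, all multiples of $\eta/(16(s+1))$. Their number is at most
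\[
 \big(p\,(32\Lambda(s+1)/\eta+1)\big)^{s+1}=\exp(O(\Lambda^2\log p)).
\]
For large $C_0$, \eqref{eq:lik} therefore holds for all of them with probability $1-O(p^{-2})$.

Let $|A|\le s$, and let $w$ be feasible for $\mathcal L^*(A)$. Round its entries toward zero to obtain a vector of this net. Zero entries stay zero. The loss changes by at most $\eta/8$, because $\mathcal L$ is $2$-Lipschitz in the $\ell_1$ norm. By \eqref{eq:lik} and \eqref{eq:hell}, $\mathcal L(w)-\mathcal L(w^*)$ is always at least $-\eta/4$, and it is at least $7\eta/4$ if $N_i\not\subset A$. If $N_i\subset A$, then $w^*$ is feasible, so $\mathcal L^*(A)\le\mathcal L(w^*)+1/n\le\mathcal L(w^*)+\eta/4$.\qed

\end{document}
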